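# A Reverse Data Processing Inequality for Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum Bayesian regret (MBR) of Gouverneur, Rodríguez-Gálvez, Oechtering, and Skoglund [1] is the reward that the best learner loses by not knowing its environment. We determine it, up to a polylogarithmic factor, for every prior on every finite Markov decision process (MDP) with a geometric horizon. There are no resets, actions may be irreversible, transition probabilities may be arbitrarily small, and rewards need not be observed. The answer is a recursion whose depth is the number of states, whatever the horizon. It yields a reverse data processing inequality: for every prior, the agent can be handed a list of boundedly many candidate environments, containing the true one, in a way that lowers the MBR only polylogarithmically. We then study two classes of MDPs. For semialgebraic MDPs, the MBR grows as a computable rational power of the horizon, so learnability is decidable. For linear problems with known dynamics, we show that the worst-case exponents are exactly $0$, $1/2$, and $2^k/(2^{k+1}-1)$ for $k\ge0$.

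## I. Introduction

In Bayesian reinforcement learning, an agent controls a system whose parameters $\Theta$ are drawn once from a prior. Its actions determine what it earns, what it learns, and which states it can still reach. The last effect is absent from bandit and episodic problems, where every round starts afresh. On a single trajectory, the agent may have to take an irreversible decision before it can collect the relevant data.

Extending the work of Xu and Raginsky [2], the authors of [1] defined the MBR for such general MDPs and bounded it from above by relative entropies and Wasserstein distances. For static problems, their bounds recover those of Russo and Van Roy [3]. Once the state moves, the bounds can be far from the truth. Consider a known chain with one action and two states, which starts uniformly and changes state with probability $1/4$. Its MBR is zero, while the bound in [1, Corollary 2] is at least $(T-1)/4$.

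Two-sided results are available under more structure. Lai [4] found the asymptotic MBR of bandits with smooth priors, and Sellke and Valiant [5] showed that, for independent arms, Thompson sampling makes at most twice the optimal number of mistakes. Graves and Lai [6] treat controlled chains under recurrence assumptions, and Goo and Hong [7] obtain worst-case guarantees for episodic MDPs with arbitrary priors. The decision-estimation coefficient [8], [9] and the classification of partial monitoring games [10], [11] describe the minimax regret when rounds start afresh. Irreversibility has been studied for finite lists of environments, where it is decidable whether a goal can be met with probability arbitrarily close to one [12].

This paper characterizes the MBR with no assumption on the prior, the feedback, or the connectivity of the MDP. We regard the alphabets as fixed. The constants are exponentially large in their sizes, but are uniform over all priors, kernels, and horizons.

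*Structure of the paper.* The results are listed in Section II, and Section III fixes the notation. Section IV describes the model and the recursion. Section V contains the matching bounds and the reverse data processing inequality. Section VI derives growth rates, and Section VII concludes. Complete proofs are in the appendices.

## II. Contributions

The contributions of this work are the following.

1. Characterizing the MBR of every finite Bayesian MDP, up to a polylogarithmic factor, by a recursion of bounded depth (Theorem 1).
2. Reversing the data processing inequality of [1, Lemma 1] for a side information that leaves only boundedly many candidates (Theorem 2). The number of candidates must be exponential in the number of states (Remark 2).
3. Proving that the MBR of a semialgebraic MDP has a rational, computable exponent (Theorem 3).
4. Classifying the worst-case exponents of linear problems with known, possibly irreversible, dynamics (Theorem 4).

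Several ingredients come from elsewhere. Reducing to a few hypotheses is Le Cam's method, and Donoho and Liu [13] showed that two suffice for a class of estimation problems. The stability of controlled chains under multiplicative perturbations was exploited by Solan [14], and our counting of phases follows the doubling argument of [15]. The use of semialgebraic geometry for discounted values is due to Bewley and Kohlberg [16]. The exponents of Theorem 4 arose for batched bandits [17] and for bandits with few switches [18]. What is proved here is that no others are possible.

## III. Notations and preliminaries

For a finite measure $\mu$ and a function $f\ge0$, we write $|\mu|$ for the total mass and $f\mu$ for the measure with density $f$. Logarithms are natural.

The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. They depend only on the sizes of the alphabets, except in Section VI and Appendix B, where they may depend on the MDP. They never depend on the horizon.

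We use two classical facts.

**Fact 1.** *Consider two Markov chains on $\mathcal S\cup\{\partial\}$ with the same initial state, in which every state jumps to the absorbing state $\partial$ with positive probability. If their one-step probabilities agree within a factor $\Lambda$, then their expected numbers of visits to each state of $\mathcal S$ agree within a factor $\Lambda^{2|\mathcal S|}$.*

Indeed, by the Green tree formula [19, Eq. (1.7)], these expectations are ratios of polynomials in the one-step probabilities, with nonnegative coefficients and degree at most $|\mathcal S|$.

A set is *semialgebraic* if it is described by a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is.

**Fact 2** (see [20])**.** *Sets defined by first-order formulas from semialgebraic sets are semialgebraic. The one-dimensional fibers of a semialgebraic set are unions of boundedly many intervals with semialgebraic endpoints. A nonnegative semialgebraic function of $T$ is either eventually zero or asymptotic to $aT^\alpha$, with $a>0$ and $\alpha\in\mathbb Q$. These statements are effective when the coefficients are algebraic numbers.*

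## IV. Model and Definitions

### A. Markov decision process

Let $\mathcal S$, $\mathcal A$, and $\mathcal X$ be finite sets of states, actions, and signals. A *pair* is an element $z=(s,a)$ of $\mathcal Z=\mathcal S\times\mathcal A$. A *transition* is an element $e=(z_e,x_e,s_e)$ of $\mathcal E=\mathcal Z\times\mathcal X\times\mathcal S$. We let $\mathcal E_z$ be the set of transitions with $z_e=z$.

The parameter $\Theta$ has prior $\nu$ on a standard Borel space $\mathcal O$, and the process starts from a state $s_1$. When the pair $z$ is played in environment $\theta$, the agent earns a mean reward $r_\theta(z)\in[0,1]$. With probability $p_\theta(e)$, for $e\in\mathcal E_z$, it observes $x_e$ and moves to $s_e$. Both $p$ and $r$ are Borel in $\theta$. A policy $\varphi$ chooses actions at random as a function of the past transitions. Mixtures of policies are again policies.

The signal plays the role of the knowledge kernel of [1], and observed rewards correspond to letting it be the reward. A random initial state can be modeled with one extra state.

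### B. The minimum Bayesian regret

The horizon is an independent geometric variable with mean $T\ge3$. Equivalently, rewards are discounted by $\gamma=1-1/T$. The fixed horizon of [1] is treated in Section V-D.

Let $V_\theta(s)$ be the optimal value when $\theta$ is known. The *gap* of $z=(s,a)$ is
$$\delta_\theta(z)=V_\theta(s)-r_\theta(z)-\gamma\sum_{e\in\mathcal E_z}p_\theta(e)V_\theta(s_e)\in[0,T].$$
If $Z_t$ is the pair played at time $t$, telescoping shows that the regret of $\varphi$ from $s$ is
$$\mathrm{Reg}_\theta(\varphi,s):=V_\theta(s)-\mathbb E_\theta\sum_{t\ge1}\gamma^{t-1}r_\theta(Z_t)=\mathbb E_\theta\sum_{t\ge1}\gamma^{t-1}\delta_\theta(Z_t)\in[0,T].\tag{1}$$

**Definition 1.** For a finite measure $\mu$ on $\mathcal O$, let
$$M(s,\mu)=\inf_\varphi\int\mathrm{Reg}_\theta(\varphi,s)\,\mu(d\theta).$$
The *minimum Bayesian regret* is $\mathrm{MBR}_T(\nu)=M(s_1,\nu)$, and its worst case is $\mathrm{MBR}^\star_T=\sup_\nu\mathrm{MBR}_T(\nu)$. If a side information $L$ about $\Theta$ is revealed at the start, we write $\mathrm{MBR}_T(\nu\,|\,L)=\mathbb E[\mathrm{MBR}_T(\mathbb P_{\Theta|L})]$.

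The agent may ignore $L$, so $\mathrm{MBR}_T(\nu\,|\,L)\le\mathrm{MBR}_T(\nu)$. This is an instance of the data processing inequality of [1].

### C. Cells and phases

A *resolution* is a vector $N\in[1,T]^{\mathcal Z}$. It is *dyadic* if its entries are powers of two. We abbreviate $N_e=N_{z_e}$. For $u\in\mathbb R^{\mathcal E}$, the *cell*
$$B(N,u)=\Big\{\theta:\ \big|\sqrt{N_e\,p_\theta(e)}-u_e\big|\le1\ \text{ for all }e\in\mathcal E\Big\}$$
consists of environments that look alike after about $N_z$ plays of each pair $z$. Every $\theta$ satisfies
$$\int \mathbf 1_{B(N,u)}(\theta)\,du=2^{|\mathcal E|}.\tag{2}$$

Fix a resolution $N$ and a set $\mathcal F\subseteq\mathcal E$ of transitions, called *frequent*. Let $q_e=1/N_e$ for $e\in\mathcal F$ and $q_e=1$ otherwise. A *phase* follows a deterministic stationary policy $\pi:\mathcal S\to\mathcal A$ from a state $s$, and stops after each transition $e$ with probability $q_e$.

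Let $n^\pi_\theta(z)$ be the expected number of plays of $z$ during the phase. The expected sum of the gaps and the probability of stopping with $e$ are, respectively,
$$J^\pi_\theta=\sum_z n^\pi_\theta(z)\,\delta_\theta(z),\qquad Q^\pi_\theta(e)=n^\pi_\theta(z_e)\,q_e\,p_\theta(e).$$
The dependence on $(s,N,\mathcal F)$ is left implicit. With a cell $B(N,u)$ we always use $\mathcal F=\{e:u_e>3\}$.

### D. The phase value

**Definition 2.** Let $W_0=0$. Writing $B=B(N,u)$, define
$$W_j(s,\mu)=\max_{N\text{ dyadic}}\int\min_\pi\Big\{\int_B J^\pi_\theta\,\mu(d\theta)+\sum_{e\in\mathcal E}W_{j-1}\big(s_e,\ \mathbf 1_BQ^\pi(e)\,\mu\big)\Big\}\,du.\tag{3}$$
The *phase value* of the prior $\nu$ is $\mathsf W_T(\nu)=W_{|\mathcal S|}(s_1,\nu)$.

In words, a cell containing $\Theta$ is revealed at the least favorable resolution. The agent commits to a stationary policy for one phase and is told only how the phase ended. This is repeated $|\mathcal S|$ times. Both $M$ and $W_j$ are nondecreasing and positively homogeneous in $\mu$.

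**Remark 1.** For a static MDP, a phase repeats one action $a$, and in a cell its expected length is of order $N_a$. Hence
$$\mathsf W_T(\nu)\asymp\max_N\int\min_a\Big\{N_a\int_{B(N,u)}\delta_\theta(a)\,\nu(d\theta)\Big\}\,du.$$

## V. Matching bounds on the Minimum Bayesian Regret

### A. Lower bound

We first show that learning within a phase gains at most a constant factor. For a nonempty set $B\subseteq\mathcal O$, let $a_e=\inf_Bp_\theta(e)$ and $b_e=\sup_Bp_\theta(e)$. We call $B$ *$K$-flat* for $(N,\mathcal F)$ if
$$\begin{aligned}&N_e\ge2,\quad 0<b_e\le Ka_e,\quad N_e(\sqrt{b_e}-\sqrt{a_e})^2\le K&&\text{for }e\in\mathcal F,\\ &N_eb_e\le K&&\text{for }e\notin\mathcal F.\end{aligned}$$
Every nonempty cell is $16$-flat.

**Lemma 1.** *Let $B$ be $K$-flat and fix a starting state $s$. The following hold with $c$ depending only on $K$ and the sizes of the alphabets.*

*(a) For all $\pi$, $z$, and $\theta,\theta'\in B$, we have $n^\pi_\theta(z)\ge c\,n^\pi_{\theta'}(z)$.*

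*(b) For every policy $\varphi$, there are a deterministic stationary policy $\pi$ and policies $(\varphi_e)_{e\in\mathcal E}$ such that, for all $\theta\in B$,*
$$\mathrm{Reg}_\theta(\varphi,s)\ge c\Big[J^\pi_\theta+\sum_eQ^\pi_\theta(e)\,\mathrm{Reg}_\theta(\varphi_e,s_e)\Big].$$

*Intuition of the proof.* The regret may come from very unlikely paths, so additive changes of measure such as Pinsker's inequality are too weak. Instead, we bound all the likelihoods in $B$ from below by one harmonic mean of finitely many likelihoods. This common lower bound loses mass at rate only $O(1/N_z)$ per step, which is the rate at which the phase stops anyway. Fact 1 then compares it with a stationary policy. The complete proof is in Appendix A.

Iterating the lemma, and sampling one environment for each term that appears, gives a lower bound with few atoms.

**Lemma 2.** *For all $j$, $s$, and $\mu$, there is a random measure $\tilde\mu$, carried by at most $(2|\mathcal E|)^j$ points, such that*
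$$\mathbb E\tilde\mu\le\mu\qquad\text{and}\qquad M(s,\tilde\mu)\ge c^jW_j(s,\mu)\quad\text{almost surely}.$$

### B. Upper bound

Let $\beta=|\mathcal S|(|\mathcal Z|+2)$.

**Lemma 3.** *For every prior, $\mathrm{MBR}_T(\nu)\le C(\log T)^\beta\,\mathsf W_T(\nu)+1$.*

*Intuition of the proof.* Empirical frequencies provide a cell containing $\Theta$, and the agent runs the corresponding minimizer of (3). It needs $O(\log^2T)$ phases, while (3) has only $|\mathcal S|$ levels. The agent therefore keeps a stack of the states from which it has started phases. When a phase ends at a state already on the stack, it returns to that level and reuses the measure it had there. The stack holds at most $|\mathcal S|$ states, and each level loses a polylogarithmic factor. The complete proof is in Appendix A.

**Theorem 1.** *For every finite MDP, every prior $\nu$, and every $T\ge3$,*
$$c\,\mathsf W_T(\nu)\ \le\ \mathrm{MBR}_T(\nu)\ \le\ C(\log T)^\beta\,\mathsf W_T(\nu)+1.$$

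*Proof.* The upper bound is Lemma 3. For the lower bound, take $\tilde\nu$ from Lemma 2 with $j=|\mathcal S|$. Every policy satisfies $\int\mathrm{Reg}\,d\nu\ge\mathbb E\int\mathrm{Reg}\,d\tilde\nu\ge c\,\mathsf W_T(\nu)$. ∎

### C. Reverse data processing inequality

Let $m=(2|\mathcal E|)^{|\mathcal S|}$. This number depends on neither the prior nor the horizon.

**Theorem 2.** *For every finite MDP, every prior $\nu$, and every $T\ge3$, there is a side information $L$ such that $\mathbb P_{\Theta|L}$ is carried by at most $m$ points and*
$$\mathrm{MBR}_T(\nu\,|\,L)\ \le\ \mathrm{MBR}_T(\nu)\ \le\ C(\log T)^\beta\,\mathrm{MBR}_T(\nu\,|\,L)+1.$$

*Proof.* Write the random measure of Lemma 2 as $\tilde\nu_\omega$, where $\omega$ has law $\mathbb Q$. Define the joint law of $(L,\Theta)$ as the sum of two parts. On the first part, $L=\omega$ and the mass is $\mathbb Q(d\omega)\tilde\nu_\omega(d\theta)$. On the second, $\Theta$ has the remaining mass $\nu-\mathbb E\tilde\nu$ and $L$ reveals it.

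The marginal of $\Theta$ is $\nu$, and each posterior is carried by at most $m$ points. By homogeneity,
$$\mathrm{MBR}_T(\nu\,|\,L)=\mathbb E\,M(s_1,\tilde\nu)\ge c\,\mathsf W_T(\nu).$$
Lemma 3 completes the proof. ∎

Some posterior has an MBR at least as large as the average, which gives the following.

**Corollary 1.** *Let $\mathrm{MBR}^{(m)}_T$ be the supremum of the MBR over priors carried by at most $m$ points. Then*
$$\mathrm{MBR}^{(m)}_T\le\mathrm{MBR}^\star_T\le C(\log T)^\beta\,\mathrm{MBR}^{(m)}_T+1.$$

**Remark 2.** Both statements fail if $m$ is replaced by a number below $|\mathcal A|^{|\mathcal S|-2}$. Let $|\mathcal A|\ge2$ and let $\Theta$ be uniform on $\mathcal A^n$. The agent starts in state $1$. In state $i\le n$, the action $\Theta_i$ leads to state $i+1$, and every other action leads to an absorbing state with reward $1$. State $n+1$ is absorbing, and the states $1,\dots,n+1$ have reward $0$.

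Every policy is trapped with probability $|\mathcal A|^{-n}$, so the MBR is at least $|\mathcal A|^{-n}(T-1)$. If even one sequence is excluded, playing that sequence has regret at most $n$.

### D. Fixed horizon

Let $\mathrm{MBR}^{\rm fix}_n(\nu)$ be the MBR with the fixed horizon $n$, as in [1]. Let $V_{\theta,n}$ be the optimal $n$-step value and $g_\theta$ the optimal average reward. Define
$$D_\theta=\sup_{n,s}|V_{\theta,n}(s)-ng_\theta(s)|,\qquad D=\mathbb E[D_\Theta].$$

**Proposition 1.** *If $T\ge3$ and $T\log T\le n$, then*
$$\mathrm{MBR}_T(\nu)-3D-1\ \le\ \mathrm{MBR}^{\rm fix}_n(\nu)\ \le\ 3\,\mathrm{MBR}_n(\nu)+12D.$$

The proof is in Appendix A. It follows that the exponents of the next section also hold for a fixed horizon when $D<\infty$, or when $\sup_\theta D_\theta<\infty$ in the worst case. These conditions allow irreversible actions.

## VI. Growth rates for particular MDPs

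### A. Semialgebraic MDPs

An MDP is *semialgebraic* if $\mathcal O\subseteq\mathbb R^d$, $p$, and $r$ are semialgebraic.

**Theorem 3.** *Consider a semialgebraic MDP. Let $R_T$ be either $\mathrm{MBR}^\star_T$ or, when $\mathcal O$ is bounded and has positive volume, the MBR of the uniform prior. There is a rational $\alpha\in[0,1]$ such that*
$$c\,T^\alpha\le1+R_T\le C\,T^\alpha(\log T)^C\qquad\text{for all }T\ge3.$$
*If the MDP is described with algebraic coefficients, then $\alpha$ is computable.*

In particular, a sublinear MBR is always polynomially sublinear, and it is decidable whether the MBR is sublinear.

*Intuition of the proof.* Formula (3) has a bounded number of operations. All of them preserve semialgebraic functions, except integration and the restriction to dyadic $N$. The restriction can be dropped because Lemma 1 holds at every resolution. Each integral can be replaced by a weak $L^1$ norm at a logarithmic cost. The complete proof is in Appendix B.

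**Remark 3.** By reparametrization, uniform priors cover bounded semialgebraic densities on bounded sets, point masses, and Dirichlet priors with rational parameters $a_i$. For the last of these, normalize the vector $(\theta_i^{1/a_i})_i$, with $\theta\ge0$ uniform on the set $\sum_i\theta_i^{1/a_i}\le1$.

**Remark 4.** Every rational $\alpha\in(0,1)$ occurs. Let the agent guess a fair bit. A correct guess leads to an absorbing state with reward $1$. After a wrong guess it earns nothing, and reaches that state with probability $w^k$ per step, where $w$ is uniform on $[0,1]$ and $k>1$ is rational. Then $\mathrm{MBR}_T\asymp\mathbb E\min(T,w^{-k})\asymp T^{1-1/k}$.

### B. Linear problems with known dynamics

We call an MDP *linear with known dynamics* if the following hold:

- $\mathcal O$ is a finite union of compact polytopes, and $p_\theta$ and $r_\theta$ are affine in $\theta$.
- The law $P(s'|z)$ of the next state does not depend on $\theta$.
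- Each $p_\theta(e)$ is either identically zero or strictly positive on $\mathcal O$.

With one state, this includes stochastic partial monitoring with outcome probabilities bounded away from zero. The classical exponents for partial monitoring are $0$, $1/2$, $2/3$, and $1$ [10], [11].

**Theorem 4.** *The exponents of $\mathrm{MBR}^\star_T$ for linear MDPs with known dynamics are exactly*
$$0,\qquad \tfrac12,\qquad\text{and}\qquad \alpha_k=\frac{2^k}{2^{k+1}-1}\in\Big\{1,\tfrac23,\tfrac47,\tfrac8{15},\dots\Big\},\quad k\ge0.$$

*Intuition of the proof.* By Corollary 1, it suffices to choose $m$ environments. The recursion then compares only gaps and squared distances, which are piecewise affine functions of that choice or squares of such functions. Forcing a regret $y$ reduces to inequalities $\lambda_w\ge y\lambda_v^2$ along the arcs of a finite directed graph, and $k$ is the length of a longest walk. The complete proof is in Appendix B.

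## VII. Conclusion

Up to polylogarithmic factors, the MBR of a finite MDP is the value of a problem with $|\mathcal S|$ stages. For every prior, it can be certified by a reduction to boundedly many hypotheses. These two facts give rational exponents, a decision procedure for learnability, and a classification for known dynamics.

Three questions remain open. The first is the smallest power of the logarithm in Theorem 2. The second is how far the dependence of the constants on the alphabets can be reduced. The third is the fixed horizon with $D=\infty$, which our results do not cover.

## Appendix A. Lemmas and the fixed horizon

### Proof of Lemma 1

Let $\Lambda=4+|\mathcal E|K$. Call a vector $(\eta(e))_{e\in\mathcal F}$ *regular* if, for all $e\in\mathcal F$ and all $z$,
$$\frac{a_e}\Lambda\le\eta(e)\le\Lambda a_e,\qquad \frac1{N_z}\le1-\sum_{e\in\mathcal E_z\cap\mathcal F}\eta(e)\le\frac\Lambda{N_z}.$$
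Such a vector defines a controlled chain that continues along $e$ with probability $\eta(e)$ and otherwise stops. By Fact 1, under a common randomized stationary policy, any two regular vectors give expected numbers of plays that agree within a constant factor.

For $\theta\in B$, the phase is governed by the vector $(1-q_e)p_\theta(e)$, which is regular by flatness. This proves (a). We prove (b) in three steps.

*A common lower bound on the likelihoods.* Let $\mathcal P$ be the polytope of vectors $p$ with $a_e\le p(e)\le b_e$ for all $e$ and $\sum_{e\in\mathcal E_z}p(e)=1$ for all $z$. It contains $p_\theta$ for all $\theta\in B$. A vertex is determined by its tight constraints, so the vertex set $\mathcal V$ has at most $3^{|\mathcal E|}$ elements.

Let $h=(e_1,\dots,e_k)$, with $k\ge0$, be a path of frequent transitions from $s$. Put $p(h)=\prod_ip(e_i)$ and
$$\underline p(h)=\Big(\sum_{p\in\mathcal V}\frac1{p(h)}\Big)^{-1}.$$
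The function $p\mapsto\log p(h)$ is concave, so its minimum over $\mathcal P$ is attained at a vertex. Hence
$$p_\theta(h)\ge\underline p(h)\qquad\text{for all }\theta\in B.\tag{4}$$

The weights $\lambda_p=\underline p(h)/p(h)$ sum to one. For a frequent transition $e$ extending $h$,
$$\frac{\underline p(he)}{\underline p(h)}=\Big(\sum_{p\in\mathcal V}\frac{\lambda_p}{p(e)}\Big)^{-1}$$
is a harmonic mean of numbers in $[a_e,b_e]$.

On an interval $[a,b]$, an arithmetic mean $\mathsf A$ and the corresponding harmonic mean $\mathsf H$ satisfy $0\le\mathsf A-\mathsf H\le(\sqrt b-\sqrt a)^2$ [21]. To see this, average the inequality $x+ab/x\le a+b$ and use $\mathsf H+ab/\mathsf H\ge2\sqrt{ab}$.

The arithmetic means $\sum_p\lambda_pp(e)$ sum to one over $\mathcal E_z$. By flatness, each is at most $K/N_z$ if $e\notin\mathcal F$, and exceeds the harmonic mean by at most $K/N_z$ if $e\in\mathcal F$. Therefore
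$$1-\frac{|\mathcal E|K}{N_z}\le\sum_{e\in\mathcal E_z\cap\mathcal F}\frac{\underline p(he)}{\underline p(h)}\le1.$$
Since $1-\gamma\le1/N_z$, the numbers
$$\eta_h(e)=\gamma(1-q_e)\,\underline p(he)/\underline p(h)$$
satisfy the regularity conditions at every pair $z$ available after $h$.

*Splitting the regret.* Let $w(h,a)$ be the product of $\prod_i\gamma(1-q_{e_i})$ and the probabilities with which $\varphi$ chooses the actions in $h$ and then $a$. Let $z$ be the pair formed by the last state of $h$ and $a$. Run $\varphi$, toss the stopping coins on the side, and split (1) at the stopping time. This gives
$$\mathrm{Reg}_\theta(\varphi,s)=\sum_{h,a}w(h,a)p_\theta(h)\Big[\delta_\theta(z)+\gamma\sum_{e\in\mathcal E_z}q_ep_\theta(e)\,\mathrm{Reg}_\theta(\varphi^{he},s_e)\Big],$$
where $\varphi^{he}$ is the continuation of $\varphi$ after $he$.

Let $\bar n(z)$ be the sum of $w(h,a)\underline p(h)$ over the $(h,a)$ that form $z$. For $e\in\mathcal E_z$, let $\varphi_e$ be the mixture of the policies $\varphi^{he}$ with weights $w(h,a)\underline p(h)/\bar n(z)$. These weights do not depend on $\theta$. All terms are nonnegative, so (4) gives
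$$\mathrm{Reg}_\theta(\varphi,s)\ge\frac12\sum_z\bar n(z)\Big[\delta_\theta(z)+\sum_{e\in\mathcal E_z}q_ep_\theta(e)\,\mathrm{Reg}_\theta(\varphi_e,s_e)\Big].\tag{5}$$

*Passing to a stationary policy.* Let $\bar\eta(e)$ be the average of $\eta_h(e)$ with the same weights. Where $\bar n(z)=0$, choose any regular values and any $\varphi_e$. Then $\bar\eta$ is regular, and summing over paths gives
$$\sum_a\bar n(s',a)=\frac{\mathbf 1\{s'=s\}}{|\mathcal V|}+\sum_{e\in\mathcal F:\,s_e=s'}\bar n(z_e)\,\bar\eta(e).$$
Thus $|\mathcal V|\bar n$ is the vector of expected numbers of plays under $\bar\eta$ for the stationary policy $\sigma(a|s')\propto\bar n(s',a)$. Fix $\theta_0\in B$. By regularity, $\bar n\ge c\,n^\sigma_{\theta_0}$.

Now charge $1/(n^\sigma_{\theta_0}(z)+\varepsilon)$ for each play of $z$ in a phase under $\theta_0$. The policy $\sigma$ pays at most $|\mathcal Z|$. The phase stops with probability at least $1/T$ per step, so some deterministic stationary policy is optimal for this cost [22]. Letting $\varepsilon\to0$, we find one such $\pi$ with $n^\pi_{\theta_0}\le|\mathcal Z|\,n^\sigma_{\theta_0}$.

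By (a), $\bar n\ge c\,n^\pi_\theta$ for all $\theta\in B$. Substituting in (5) proves (b). ∎

### Proof of Lemma 2

We use induction on $j$. If $W_j(s,\mu)=0$, which includes $j=0$, take $\tilde\mu=0$.

Otherwise, fix a maximizing $N$ in (3) and denote the integrand by $f(u)$. For $u$ with $f(u)>0$, let $\mu_u=\mathbf 1_{B(N,u)}\mu$ and
$$v_z=\int\delta_\theta(z)\,\mu_u(d\theta),\qquad v_e=W_{j-1}\big(s_e,\,p(e)\mu_u\big).$$
Fix $\theta_0$ in the cell. By Lemma 1(a), monotonicity, and homogeneity,
$$f(u)\le C\min_\pi\sum_zn^\pi_{\theta_0}(z)\Big[v_z+\sum_{e\in\mathcal E_z}q_ev_e\Big].\tag{6}$$

We build one random measure for each $z$ and each $e$.

- If $v_z>0$, draw $\theta_z$ from $\delta(z)\mu_u/v_z$, and let $\tilde\mu_z$ have mass $v_z/\delta_{\theta_z}(z)$ at $\theta_z$. Otherwise, let $\tilde\mu_z=0$. In both cases, $\int\delta(z)\,d\tilde\mu_z=v_z$.
- For each $e$, apply the induction hypothesis to $(s_e,p(e)\mu_u)$, and divide the resulting measure by $p(e)$ to obtain $\tilde\mu_e$. Its atoms almost surely have $p_\theta(e)>0$, and $M(s_e,p(e)\tilde\mu_e)\ge c^{j-1}v_e$.

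Each of these measures has mean at most $\mu_u$, so it is almost surely carried by the cell. Their sum $\tilde\mu_u$ has mean at most $2|\mathcal E|\mu_u$, and it has at most $|\mathcal Z|+|\mathcal E|(2|\mathcal E|)^{j-1}\le(2|\mathcal E|)^j$ atoms.

Integrate Lemma 1(b) against $\tilde\mu_u$, and then use Lemma 1(a) and (6). This gives $M(s,\tilde\mu_u)\ge c'c^{j-1}f(u)$, with $c'$ independent of $j$.

Finally, draw $U$ with density $f/W_j(s,\mu)$ and set
$$\tilde\mu=\frac{W_j(s,\mu)}{2^{|\mathcal E|+1}|\mathcal E|\,f(U)}\;\tilde\mu_U.$$
By (2), $\mathbb E\tilde\mu\le\mu$. By homogeneity, $M(s,\tilde\mu)\ge c^jW_j(s,\mu)$ with $c=c'/(2^{|\mathcal E|+1}|\mathcal E|)$.

Every measure in the recursion has a density with respect to $\mu$ that is jointly Borel in $\theta$ and the earlier values of $u$. The maxima and minima are over finite sets, so the construction is measurable. ∎

### Proof of Lemma 3

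*Finding a cell.* Let $T'=\lceil2T\log T\rceil$ and $\ell=\lceil\log(2|\mathcal E|T'T^2)\rceil$. At any time, let $k_z$ be the number of past plays of $z$, and let $\hat p(e)$ be the empirical frequency of $e$ among the plays of $z_e$.

Fix $\theta$. Call a time $t$ *good* if $t\le T'$ and, at all times up to $t$,
$$k_{z_e}\big(\sqrt{\hat p(e)}-\sqrt{p_\theta(e)}\big)^2\le\ell\qquad\text{for all }e.\tag{7}$$
The binary relative entropy is at least $(\sqrt{\hat p}-\sqrt p)^2$. By Chernoff's bound and a union bound over $e$ and $k_{z_e}$, condition (7) fails by time $T'$ with probability at most $T^{-2}$.

At the start of a phase, define $N$ and $y\in\mathbb R^{\mathcal E}$ as follows.

- If $k_z<4\ell$, put $N_z=1$ and $y_e=1/2$ for $e\in\mathcal E_z$.
- Otherwise, let $N_z$ be the largest power of two not exceeding $\min(T,k_z/(4\ell))$, and put $y_e=\sqrt{N_z\hat p(e)}$ for $e\in\mathcal E_z$.

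At a good time we have $k_z\le T\ell$, and therefore
$$\big|\sqrt{N_ep_\theta(e)}-y_e\big|\le\tfrac12,\qquad 1+k_z\le9\ell N_z.\tag{8}$$

For each $(j,s,\mu)$ and each dyadic $N$, fix a translate $\mathcal U_N$ of $\mathbb Z^{\mathcal E}$ on which the integrand of (3) sums to at most $W_j(s,\mu)$. One exists, because the average of this sum over translates is the integral. The agent selects a point $u\in\mathcal U_N$ with $\|u-y\|_\infty\le1/2$. By (8), $\theta\in B(N,u)$ at good times.

*The policy.* The procedure $\mathrm{Run}(j,s,\mu,\mathcal T)$ is called at a state $s\notin\mathcal T$, where $\mathcal T\subset\mathcal S$ has $|\mathcal S|-j$ elements. It repeats the following steps as long as the current state is $s$ at the beginning of an iteration.

1. Select $(N,u)$ as above, and let $B=B(N,u)$. Run one phase with a minimizer $\pi$ of (3), and let $e$ be its last transition.
2. If $s_e\notin\mathcal T\cup\{s\}$, call $\mathrm{Run}\big(j-1,\,s_e,\,\mathbf 1_BQ^\pi(e)\mu,\,\mathcal T\cup\{s\}\big)$.

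When $j=1$, we have $\mathcal T\cup\{s\}=\mathcal S$, so no further call is made. By induction, a call returns only at a state of $\mathcal T$. The policy is $\mathrm{Run}(|\mathcal S|,s_1,\nu,\emptyset)$, which never returns. The counts $k_z$ are shared by all calls.

*The number of phases.* Call a phase good if it starts at a good time. We claim that, given the past at the start of any phase, the expected number of remaining good phases is at most $I=C\log^2T$.

At most one good phase ends after time $T'$. Among the others, at most $|\mathcal Z|\log_2(1+T')$ see some $1+k_z$ double. Each remaining good phase stops at a step $t\le T'$ at which the current count of the played pair satisfies $1+k_z\le18\ell N_z$, by (8).

At any such step of a good phase, $\theta$ lies in the cell, so the conditional probability of stopping is at most
$$\frac{1+16|\mathcal E|}{N_z}\le\frac{C\ell}{1+k_z}.$$
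Along every trajectory, the sum of $1/(1+k_{Z_t})$ over $t\le T'$ is at most $|\mathcal Z|(1+\log T')$. This proves the claim.

*The regret.* Let $G_\theta(0,\cdot,\cdot)=0$ and
$$G_\theta(j,s,\mu)=I\sum_{N\text{ dyadic}}\sum_{u\in\mathcal U_N}\mathbf 1_B(\theta)\Big[J^\pi_\theta+\sum_eQ^\pi_\theta(e)\,G_\theta\big(j-1,s_e,\mathbf 1_BQ^\pi(e)\mu\big)\Big].$$
Given the past at the start of a call, the expected sum of the gaps over its good phases, including those of its subcalls, is at most $G_\theta(j,s,\mu)$. Indeed, by induction on $j$, an iteration that starts at a good time contributes at most one of the displayed brackets in conditional expectation. Later iterations contribute nothing once the time is no longer good, and the expected number of good iterations is at most $I$.

There are at most $(1+\log_2T)^{|\mathcal Z|}$ dyadic resolutions. Induction and the choice of $\mathcal U_N$ give
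$$\int G_\theta(j,s,\mu)\,\mu(d\theta)\le\big(I\,(1+\log_2T)^{|\mathcal Z|}\big)^j\,W_j(s,\mu).$$

Let $\tau$ be the start of the first phase that is not good. By (1), the regret from time $\tau$ onwards is at most $T\,\mathbb E\gamma^{\tau-1}\le T(\gamma^{T'}+T^{-2})\le1$. Taking $j=|\mathcal S|$ and $\mu=\nu$ completes the proof. ∎

### Proof of Proposition 1

Fix $\theta$ and a policy $\varphi$, and let $R(k)\ge0$ be its regret for the fixed horizon $k$.

Under every policy, $g_\theta(S_t)$ is a supermartingale [22, Ch. 9]. The expected reward in steps $k+1,\dots,k'$ is therefore at most $(k'-k)g_\theta(s_1)+D_\theta$. Since rewards lie in $[0,1]$, we obtain, for $k\le k'$,
$$R(k)-3D_\theta\le R(k')\le R(k)+k'-k.\tag{9}$$

Let $\tau$ be the geometric horizon. Then
$$\mathrm{Reg}_\theta(\varphi,s_1)=\mathbb ER(\tau)-\big(\mathbb EV_{\theta,\tau}(s_1)-V_\theta(s_1)\big).$$
The infimum of the left side over $\varphi$ is zero, so the term in parentheses equals $\inf_\varphi\mathbb ER(\tau)$. This term lies in $[0,3D_\theta]$, as one sees by applying (9) to an optimal $k'$-step policy and letting $k'\to\infty$.

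When $\tau$ has mean $T$, we have $\mathbb E(\tau-n)_+=T\gamma^n\le1$. Hence $\mathrm{Reg}_\theta\le R(n)+3D_\theta+1$.

When $\tau$ has mean $n$, we have $\mathbb P(\tau\ge n)\ge1/3$. Hence $\mathrm{Reg}_\theta\ge R(n)/3-4D_\theta$.

Averaging over $\theta$ and optimizing over $\varphi$ gives both inequalities. ∎

## Appendix B. Growth rates for particular MDPs

### A. Semialgebraic MDPs

*Proof of Theorem 3.* For a function $f\ge0$ of one real variable, define the *weak integral*
$$\mathcal I f=\sup_{\lambda>0}\lambda\,\mathrm{Leb}\{f>\lambda\}.$$
Suppose that $f\le T^a$ and that $f$ vanishes outside an interval of length $T^a$. Splitting $\int f=\int_0^{T^a}\mathrm{Leb}\{f>\lambda\}\,d\lambda$ at $\lambda=T^{-a-b}$ gives, for every $b>0$,
$$\mathcal If\le\int f\le(2a+b)(\log T)\,\mathcal If+T^{-b}.\tag{10}$$
If $f$ is semialgebraic in its variable and in some parameters, then $\mathcal If$ is semialgebraic in those parameters, by Fact 2.

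Consider first the uniform prior, and drop its normalizing constant. Define $\widetilde W_j$ by making two changes in (3). Replace every integral, over $u$ or over $\theta$, by iterated weak integrals, one coordinate at a time. Replace the maximum over dyadic $N$ by the supremum over $[1,T]^{\mathcal Z}$. Let $\widetilde{\mathsf W}_T=\widetilde W_{|\mathcal S|}(s_1,\nu)$. We establish three properties of this function.

First, $\widetilde{\mathsf W}_T$ is semialgebraic in $T$. The value $V_\theta$ is a maximum of finitely many rational functions of $(p_\theta,r_\theta,\gamma)$, and $n^\pi_\theta$ solves a linear system. Thus $J^\pi_\theta$, $Q^\pi_\theta(e)$, and $\mathbf 1_B$ are semialgebraic in $(\theta,N,u,T)$. Every measure in the recursion has a density that is a product of at most $|\mathcal S|$ factors $\mathbf 1_BQ^\pi(e)$. The number of operations does not depend on $T$, and each operation preserves semialgebraic functions.

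Second,
$$\mathsf W_T(\nu)\le C(\log T)^C\,\widetilde{\mathsf W}_T+1.$$
Indeed, all integrands are bounded by a fixed power of $T$. The set $\mathcal O$ is bounded, and cells are empty unless $u\in[-1,\sqrt T+1]^{\mathcal E}$. We apply (10) from the innermost integral outwards. Each additive error is multiplied by at most a fixed power of $T$, so their total is at most $1$ when $b$ is large enough.

Third, $\widetilde W_j(s,\mu)\le CM(s,\mu)$. By induction, the left inequality of (10), and Lemma 1(b), the integrand of $\widetilde W_j$ at any $(N,u)$ is at most
$$C\int_{B(N,u)}\mathrm{Reg}_\theta(\varphi,s)\,\mu(d\theta)$$
for every policy $\varphi$. Integrating over $u$ with (2) proves the claim.

Together with Lemma 3, these properties give
$$c\,\widetilde{\mathsf W}_T\le\mathrm{MBR}_T(\nu)\le C(\log T)^C\,(1+\widetilde{\mathsf W}_T).\tag{11}$$
By Fact 2, $1+\widetilde{\mathsf W}_T\asymp T^\alpha$ for a rational $\alpha\ge0$. Since the MBR is at most $T$, we have $\alpha\le1$. Every step is effective when the coefficients are algebraic.

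For the worst case, apply the same construction to a prior with masses $w_1,\dots,w_m$ at $\theta_1,\dots,\theta_m$, keeping the integrals over $\theta$ as finite sums. Then $\widetilde{\mathsf W}_T$ is semialgebraic in $T$, the masses, and the atoms, and (11) holds uniformly. Its supremum over the masses and the atoms is semialgebraic in $T$. Corollary 1 completes the proof. ∎

### B. Linear problems with known dynamics

*Proof of Theorem 4.* We simplify the recursion, find its possible exponents, and then realize each of them.

*Gaps.* The dynamics are fixed and there are finitely many deterministic stationary policies. Hence $V_\theta=Tg_\theta+O(1)$ uniformly in $\theta$, and $g_\theta$ is a maximum of finitely many affine functions [22, Ch. 8].

View a recurrent class $\mathcal C$ of such a policy as a set of pairs, with stationary law $\rho_{\mathcal C}$. For $z=(s,a)$, let
$$\Gamma_z(\theta)=g_\theta(s)-\sum_{s'}P(s'|z)g_\theta(s'),\qquad \Delta_{\mathcal C}(\theta)=\sum_{(s,a)\in\mathcal C}\rho_{\mathcal C}(s,a)\big(g_\theta(s)-r_\theta(s,a)\big).$$
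The definition of the gap gives
$$\delta_\theta(z)=T\Gamma_z(\theta)+O(1),\qquad\sum_{z\in\mathcal C}\rho_{\mathcal C}(z)\,\delta_\theta(z)=\Delta_{\mathcal C}(\theta)+O(1/T).\tag{12}$$
In particular, $\Gamma_z$ and $\Delta_{\mathcal C}$ are nonnegative.

For a finite nonempty set $B\subseteq\mathcal O$, let $\Gamma_z(B)$ and $\Delta_{\mathcal C}(B)$ be their maxima over $B$. Let $d_z(B)$ be the maximum of $|p_\theta(e)-p_{\theta'}(e)|$ over $e\in\mathcal E_z$ and $\theta,\theta'\in B$, and let $d_{\mathcal C}=\max_{z\in\mathcal C}d_z$. Define $\Xi_0=0$ and
$$\Xi_j(s,B)=\max_{\emptyset\ne B'\subseteq B}\ \min_\pi\ \max\Big\{T\Gamma_z(B'),\ \ \Delta_{\mathcal C}(B')\min\big(T,d_{\mathcal C}(B')^{-2}\big),\ \ \Xi_{j-1}(s',B')\Big\}.$$
The last maximum runs over the pairs $z$, the recurrent classes $\mathcal C$, and the states $s'$ reachable from $s$ under $\pi$, including $s$ itself.

We claim that, for $j\le|\mathcal S|$ and every $\mu$ carried by $B$,
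$$W_j(s,\mu)\le C|\mu|\big(1+\Xi_j(s,B)\big),\qquad \Xi_j(s,B)\le C\big(1+M(s,\#_B)\big),\tag{13}$$
where $\#_B$ is the counting measure on $B$. We prove both by induction on $j$, writing $x=\Xi_j(s,B)$.

*First inequality of (13).* For a cell meeting $B$, put $B'=B\cap B(N,u)$ and use the policy $\pi$ that is optimal for $B'$ in the definition of $\Xi_j$. The definition of a cell gives $d_z(B')\le4/\sqrt{N_z}$.

A transient pair is played $O(1)$ times in expectation. Inside a recurrent class $\mathcal C$, the pair with the smallest $N_z$ is played within $|\mathcal S|$ steps with probability at least $c$, unless the phase stops first. The expected time spent in $\mathcal C$ is therefore at most
$$C\min_{z\in\mathcal C}N_z\le C\min\big(T,d_{\mathcal C}(B')^{-2}\big).$$
By (12), $J^\pi_\theta\le C(1+x)$ on $B'$.

Moreover, $Q^\pi_\theta(e)\le1$, and it vanishes unless $s_e$ is reachable. By induction, the integrand of (3) is at most $C\mu(B(N,u))(1+x)$. We conclude with (2).

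*Second inequality of (13).* Let $B'$ attain $x$, and let $\mathcal H=\{s':\Xi_{j-1}(s',B')\ge x\}$. If $s\in\mathcal H$, the induction hypothesis suffices. Otherwise, call a pair *critical* if it leads to $\mathcal H$ with positive probability.

For a critical pair, take $N_z=1$ and no frequent transitions. For every other pair, take $N_z=\min(T,2d_z(B')^{-2})$ and declare all its possible transitions frequent. The nonzero probabilities are bounded below on $\mathcal O$, so $B'$ is $K$-flat with $K$ depending only on the MDP. Given a policy $\varphi$, let $\pi$ come from Lemma 1(b). There are two cases.

- A critical pair is reachable under $\pi$. Following a shortest path to one shows that $Q^\pi_\theta(e)\ge c$ on $B'$, for some $e$ with $s_e\in\mathcal H$. By induction, $\sum_{\theta\in B'}\mathrm{Reg}_\theta(\varphi,s)\ge cM(s_e,\#_{B'})\ge cx-C$.
- No critical pair is reachable. Then $\mathcal H$ is not reachable, so the term of some reachable $z$ or $\mathcal C$ is at least $x$. Every reachable pair has $n^\pi_\theta(z)\ge c$. In a reachable class $\mathcal C$, the stopping probability per step is at most $1/\min_{z\in\mathcal C}N_z\le1/2$, so each of its pairs has $n^\pi_\theta(z)\ge c\min(T,d_{\mathcal C}(B')^{-2})$. By (12), $J^\pi_\theta\ge cx-C$ for some $\theta\in B'$.

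This proves (13). By Lemma 3 and Corollary 1, $1+\mathrm{MBR}^\star_T$ has the same exponent as $1+\Xi(T)$, where
$$\Xi(T)=\sup_{(\theta_1,\dots,\theta_m)\in\mathcal O^m}\Xi_{|\mathcal S|}\big(s_1,\{\theta_1,\dots,\theta_m\}\big).$$

*The possible exponents.* Cover $\mathcal O^m$ by finitely many simplices contained in it, on each of which $\Gamma_z$, $\Delta_{\mathcal C}$, and $d_{\mathcal C}$ are affine for every sub-tuple. In barycentric coordinates $\lambda$, a nonnegative affine function $f$ on a simplex satisfies
$$f\asymp\max\{\lambda_v:\ f\text{ is positive at the vertex }v\},$$
where an empty maximum is zero.

Substitute this in $\Xi$ and distribute minima over maxima. Then $\Xi(T)$ is either zero or comparable to the largest of finitely many quantities
$$Y(T)=\sup_\lambda\ \min\Big\{\min_{v\in\mathcal V_0}T\lambda_v,\ \ \min_{v\to w}\frac{\lambda_w}{\lambda_v^2}\Big\}.$$
Here $\mathcal V_0$ is a nonempty set of vertices of a simplex, and $v\to w$ ranges over the arcs of a directed graph on its vertices, with loops allowed. A ratio with zero denominator is $+\infty$.

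Suppose that every vertex has an outgoing arc. Some $\lambda_v$ is at least the inverse of the number of vertices, so $Y=O(1)$.

Suppose now that there is a sink. Let $k\in\{0,1,\dots,\infty\}$ be the supremum of the lengths of walks starting in $\mathcal V_0$, and put $\alpha_\infty=1/2$. We show that $Y\asymp T^{\alpha_k}$.

If $\lambda$ attains a value $y>0$, then $\lambda_v\ge y/T$ on $\mathcal V_0$ and $y\lambda_w\ge(y\lambda_v)^2$ on each arc. At the end $w$ of a walk of length $i$ from $\mathcal V_0$,
$$y\ge y\lambda_w\ge(y^2/T)^{2^i}.$$
This says that $y\le T^{\alpha_i}$. Hence $Y\le T^{\alpha_k}$.

Conversely, let $y=T^{\alpha_k}$. If $k=\infty$, set $\lambda_v=T^{-1/2}$ for all $v$. If $k<\infty$, set
$$\lambda_v=y^{-1}(y^2/T)^{2^{i(v)}},$$
where $i(v)$ is the length of a longest walk from $\mathcal V_0$ to $v$, and set $\lambda_v=0$ if there is no such walk. These numbers are at most $1$ and satisfy the constraints for $y$. Raising the coordinate of a sink to $1$ violates no constraint. Normalizing the sum then loses only a constant factor. Thus $Y\asymp T^{\alpha_k}$, and the exponent belongs to the stated list.

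*Every exponent occurs.* A single action gives $0$. Two Bernoulli arms with means in $[1/4,3/4]$ give the classical exponent $1/2$.

For $\alpha_k$, allow at most $k+1$ switches between these two arms. The state records the current arm and the number $i$ of switches left. For a fixed horizon $n$, the regret $n^{\alpha_k}$ is achievable up to logarithms [18], so Proposition 1 shows that the exponent is at most $\alpha_k$.

For the lower bound, let $y=T^{\alpha_k}$, $\varepsilon_{-1}=0$, and
$$\varepsilon_l=\frac{(y^2/T)^{2^l}}{4y}\qquad\text{for }0\le l\le k.$$
Consider the environments whose two means lie in $\{1/2\pm\varepsilon_l:-1\le l\le k\}$. For $1\le i\le k+1$, let $B_i$ consist of those in which the arm used with $i$ switches left is within $\varepsilon_{i-2}$ of $1/2$, and the other arm is within $\varepsilon_{i-1}$. These sets increase with $i$.

Choose $B'=B_i$ in the state with $i$ switches left. Keeping the arm produces a term of at least
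$$\varepsilon_{i-1}\min\big(T,(2\varepsilon_{i-2})^{-2}\big)\ge y/4.$$
Switching when $i=1$ produces a term of at least $T\varepsilon_0=y/4$. Switching when $i>1$ makes the state with $i-1$ switches reachable. By induction on $i$, $\Xi_{|\mathcal S|}(s_1,B_{k+1})\ge y/4$. By (13), the uniform prior on $B_{k+1}$ has MBR at least $cT^{\alpha_k}-C$. ∎
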